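\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{prop}{Proposition}

\title[]{Rank-Based Near Neighbor Graphs with Logarithmic Ranks Need Degree $(\log n)^c$ to Be Connected in Dimension $d\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Take $n$ uniform random points in $[0,1]^d$ and join each to a few of its $O(\log n)$ nearest neighbors. Linderman, Mishne, Kluger and Steinerberger showed that $\sim\log\log n$ random choices per point give a component of size $n-o(n)$, and asked whether the same budget gives a connected graph. We prove that for $d\geq3$ it does not, for any way of selecting the ranks of the neighbors that is independent of the positions of the points. If the ranks are at most $(\log n)^{1+c_d}$ and the average point uses at most $(\log n)^{c_d}$ of them, where $c_d>0$ is a small constant, then there are $n^{1-o(1)}$ components with high probability. Since $\sqrt{\log n}$ uniform choices among $C\log n$ neighbors suffice when $C$ is large, the degree needed lies between two powers of $\log n$. In the plane we treat only uniform choices.
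\end{abstract}

\maketitle

\section{Introduction and Main Results}

\subsection{Introduction.}
A basic problem on random geometric graphs reads as follows.
\begin{quote}
Each of $n$ random points in $[0,1]^d$ is joined to some of the points near it. How many edges per point does it take to make the graph connected?
\end{quote}
If every point takes its $k$ nearest neighbors, the answer is of order $\log n$; see Balister, Bollob\'as, Sarkar \& Walters \cite{bbsw} for constants in the plane. Linderman, Mishne, Kluger \& Steinerberger \cite{lmks}, motivated by affinity matrices in data science, showed that most of these edges can be discarded. Keeping each of $\sim\log n$ nearest neighbors with probability $\sim\log\log n/\log n$ leaves a component of size $n-o(n)$. That graph has isolated vertices, and \cite[\S5]{lmks} asks whether connectivity is restored when every point takes exactly $c_1\log\log n$ of its $c_2\log n$ nearest neighbors. We study this question with complete freedom in the choice of ranks.
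\begin{quote}
Every point is handed a short list of ranks, such as $\{1,2,4,8,\dots\}$, and is joined to its neighbors of those ranks. Can lists of $\sim\log\log n$ ranks, each of size $O(\log n)$, be designed so that the graph is connected?
\end{quote}
Formally, let $X_1,\dots,X_n$ be independent and uniform in $[0,1]^d$. A \emph{rank rule} is a family of sets $S_1,\dots,S_n\subseteq\{1,\dots,K\}$, deterministic or random, that is independent of the points. Its graph has an undirected edge between $X_i$ and the $j$th nearest neighbor of $X_i$ for every $j\in S_i$. The dimension is fixed and $n\to\infty$.

\subsection{Uniform Choices.}
The closest earlier work is that of Broutin, Devroye, Fraiman \& Lugosi \cite{bdfl} on Bluetooth graphs, in which every point picks $k$ points uniformly from a ball around it. For balls containing a large multiple of $\log n$ points they found the connectivity threshold $k=\sqrt{2\log n/\log\log n}$. Larger balls are treated in \cite{bdl1}, and \cite{bdl2} shows that in the plane a bounded $k$ already gives a giant component. The threshold carries over to nearest neighbors.

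\begin{thm}[After \cite{bdfl}]
Fix $d\geq2$, $C>0$ and $0<\varepsilon<1$. Let $K=\lfloor C\log n\rfloor$ and let the $S_i$ be independent uniform $k$-subsets of $\{1,\dots,K\}$. With high probability the graph is disconnected if $k^2\leq(2-\varepsilon)\log n/\log\log n$. If $C$ is large enough in terms of $d$, then with high probability it is connected if $k^2\geq(2+\varepsilon)\log n/\log\log n$.
\end{thm}

We regard this as an adaptation of \cite{bdfl} and include a short proof because it is the benchmark for what follows. The obstruction is a set of $k+1$ points that all happen to pick each other. That argument depends on the uniform distribution. It says nothing about a rule that forces every point to reach out to many different distances.

\subsection{Arbitrary Ranks.}
Our main result is that in dimension at least three no design of the lists comes close to $\log\log n$.

\begin{thm}
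For every $d\geq3$ there is $c_d>0$ such that every rank rule with
$$K\leq(\log n)^{1+c_d}\qquad\mbox{and}\qquad\frac1n\sum_{i=1}^n|S_i|\leq(\log n)^{c_d}$$
produces a graph with $n^{1-o(1)}$ connected components with high probability, uniformly over the rule.
\end{thm}

\begin{enumerate}
\item The lists may differ from point to point, have different lengths and be correlated in any way. Deterministic, stratified and multiscale choices of ranks are all covered.
\item For $d\geq3$ and $K=\lfloor C\log n\rfloor$ with $C$ large, the best rank rule needs between $(\log n)^{c_d}$ and $(\log n)^{1/2}$ edges per point. In particular, no rank rule upgrades the giant component of \cite{lmks} to a connected graph, even with $(\log\log n)^{A}$ edges per point for a fixed $A$.
\item The proof gives $c_d=10^{-5}d^{-2}$. We do not determine the best exponent, and we do not prove the theorem for $d=2$ (see \S5).
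\end{enumerate}

Graphs defined by a fixed set of ranks have been studied in percolation theory, where two ranks never produce an infinite component on a Poisson process; see Jahnel \& T\'obi\'as \cite{jt} and Basdevant, Coupier, Gou\'er\'e \& Th\'eret \cite{bcgt}. We know of no published lower bound for connectivity that covers an arbitrary growing set of ranks.

\subsection{The Big Picture.}
Any local configuration of probability $n^{-o(1)}$ occurs many times. It is therefore enough to show that changing $o(\log n)$ points, in a suitable sense, can cut off a component. We build the component from tight clumps of points that all carry the same list. A clump occupies many consecutive ranks, so it only has to sit at approximately the right distance to be chosen.

The difficulty is that each clump needs $k$ further clumps as targets, each of which needs $k$ more. The construction closes up because of an elementary fact.
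\begin{quote}
Moving a point perpendicularly to the direction of its targets changes its distances to them only to second order.
\end{quote}
We turn by a right angle at every step. The maps sending a point to its targets are then strong contractions, and after a bounded number of generations every new clump coincides, to high precision, with an old one. A thin empty slab keeps all the relevant distances away from zero. Brouwer's theorem accounts for the ranks taken up by the clumps themselves, and a small rearrangement of the other points prevents edges from coming in.

The use of right angles is reminiscent of Lenz's configuration for repeated distances. Our way of excluding unwanted coincidences by varying parameters is a simple form of the transversality method for iterated function systems \cite{ps}.

\section{Applications}

\subsection{Implications for Spectral Clustering.}
The kernel of a graph Laplacian contains the indicator function of every component. Under the assumptions of Theorem 2 it has dimension $n^{1-o(1)}$, whatever weights are put on the edges, although the data form a single cluster. Reweighting or stratifying the ranks does not remove these spurious eigenvectors. This is an asymptotic statement, and with our value of $c_d$ it makes no prediction for data sets of practical size.

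\subsection{Further outlook.}
A construction that beats Theorem 2 has to use larger ranks or more information, such as distances, directions or the labels of the neighbors. The subsampling method of \cite[Algorithm 1]{lmks} and its variant in \cite{pcm} use labels. They are not rank rules and our results do not apply to them.

\section{Proof of Theorem 1}

Divide $[0,1]^d$ into equal cubes of volume $(20+o(1))\log n/n$. By Chernoff's bound, with high probability each contains between $5\log n$ and $40\log n$ points. The $K$ nearest neighbors of any point then lie within a bounded number of cubes from it, so the $K$-nearest neighbor graph has maximum degree $O(K)$. Constants in this section may depend on $C$ and $d$.

\subsection{Isolated cliques}
Select $\gtrsim n/\log n$ cubes, a large constant number of cubes apart. Around the center of each take a ball of volume $\min(K/2,\alpha\log n)/n$, where $\alpha=\alpha(d)>0$ is so small that the ball fits in the cube. By Markov's inequality, with high probability at least half of these balls contain at most $K$ points and have at least $k+1$ points within a third of their radius from the center. Condition on the points and fix $k+1$ such central points in each of these balls. They are among each other's $K$ nearest neighbors.

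Only $O(K)$ other points can choose one of them, and each does so with probability at most $k(k+1)/K=o(1)$. The $k+1$ points therefore form a component with probability at least
$$\binom{K}{k}^{-(k+1)}e^{-O(k^2)}\geq n^{-1+\varepsilon/2-o(1)}.$$
These events depend on the choices of disjoint sets of points, so one of them occurs with high probability.

\subsection{Connectedness}
By monotonicity we may take the smallest admissible $k$. For large $C$, the $K$ nearest neighbors of a point include all other points of its own and the adjacent cubes. Condition on the points. A point avoids a given set of at least $2\log n$ of its $K$ nearest neighbors with probability at most $e^{-ck}$.

There are $n^{O(1)}$ ways to pick two adjacent cubes and at least half of the points in each. The probability that no edge joins the two sets is at most $e^{-ck\log n}$. So with high probability a component holding more than half of one cube holds more than half of every cube. If the graph is disconnected, some component then holds at most half of every cube.

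Its size $s$ exceeds $k$. The $K$-nearest neighbor graph has at most $n\,O(K)^s$ connected sets of size $s$. Such a set, if it holds at most half of every cube, is a component with probability at most $\min\{(s/K)^{ks},e^{-cks}\}$. The second bound disposes of all $s\geq\log n$. For $k<s<\log n$ the function $s\log(K/s)$ increases, and the first bound gives a total of at most
$$n\log n\cdot\exp\left(-(1-o(1))k^2\log(K/k)\right)=n^{-\varepsilon/2+o(1)}.$$
This completes the proof. \qed

\section{Proof of Theorem 2}

\subsection{Traps.}
From now on $c,C>0$ denote constants depending only on $d\geq3$, and $K$ is large in terms of $d$. We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls. Define $b$ by requiring that a ball of radius $b-1$ has volume $4$, and let $\Omega=[-4b,4b]^d$.

Consider finitely many points in $\Omega$, each marked with a list $S\subseteq\{1,\dots,K\}$. The rank of $y$ as seen from $x$ is the number of points in $B(x,|x-y|)$. We call the configuration a \emph{trap} if
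\begin{enumerate}
\item[(T1)] every ball of radius $b-1$ contained in $\Omega$ has at least $2K$ points, and
\item[(T2)] in the graph of the configuration, some nonempty set $A$ of points in $[-2b,2b]^d$ has no edge to its complement.
\end{enumerate}
The set $A$ stays cut off when marked points are added outside $\Omega$. Indeed, let $x\in A$. If $|x-y|\geq b-1$, then both $B(x,|x-y|)$ and $B(y,|x-y|)$ contain a ball as in (T1), so neither point can choose the other. If $|x-y|<b-1$, both balls lie in $\Omega$ and the two ranks are unchanged.

\begin{prop}
Let $\eta=1/(300d)$ and let $\pi$ be a probability distribution on subsets of $\{1,\dots,K\}$ with mean size at most $K^{\eta^2}$. A Poisson process of intensity $K$ on $\Omega$, with independent marks of law $\pi$, is a trap with probability at least $\exp(-CK^{1-\eta^2})$.
\end{prop}

\begin{proof}[Proof of Theorem 2 from the Proposition]
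Let $c_d=10^{-5}d^{-2}\leq\eta^2$. We may condition on the lists and increase $K$ to $\lfloor(\log n)^{1+c_d}\rfloor$. The empirical distribution $\pi$ of the lists has mean size at most $K^{\eta^2}$, and $K^{1-\eta^2}=o(\log n)$.

Place at least $cn/K$ disjoint copies of $(K/n)^{1/d}\Omega$ in $[0,1]^d$. A point falls in a given copy with probability $p=|\Omega|K/n$. Couple each of these $n$ Bernoulli variables with a Poisson variable of mean $p$. After rescaling, the marked points in the copy then agree with the process in the Proposition except with probability at most $np^2=n^{-1+o(1)}$. The number $Y$ of copies that are traps thus has mean $n^{1-o(1)}$.

Moving one point changes $Y$ by at most $2$, so the Efron--Stein inequality gives $\operatorname{Var}Y\leq2n$. Hence $Y=n^{1-o(1)}$ with high probability. Every trap contains a component.
\end{proof}

The rest of the section proves the Proposition. We use the parameters
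$$\varphi=K^{-\eta^2},\quad\theta=K^{-\eta},\quad M=K^{9\eta},\quad\mu=K^{-1/3},\quad\Delta=2M\mu,\quad\xi=K^{-3},$$
and a length $\ell\in[\mu K^{19\eta},2\mu K^{19\eta}]$ such that $\varphi/\ell$ is an integer. Note that $\varphi^{d+3}\geq\theta^{1/100}$ and $\eta\leq1/900$. Mass $t$ will correspond to $tK$ points. There will be at most $M$ clumps, each of mass $\mu$ and radius $\xi$.

\subsection{The Slab Lemma.}
We call $y_d$ the \emph{height} of $y\in\mathbb R^d$ and the other coordinates \emph{horizontal}. Let $\nu_0$ be Lebesgue measure restricted to the complement of the slab
$$\Sigma=\{y:-3\varphi<y_d<\varphi\}.$$
Let $F(h,r)$ be the $\nu_0$-mass of a ball of radius $r$ whose center has height $h$. Then $F(h,b-1)\geq3$. For $0<t\leq1$ define the radius $R(h,t)\leq b-1$ by $F(h,R(h,t))=t$. For $h\in[0,\theta^2]$ and $t\leq0$ put $R(h,t)=\varphi-h$, the distance to the upper wall.

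\begin{lemma}\label{slab}
Let $0<t\leq1$.
\begin{enumerate}
\item[(a)] For $h\in[0,\theta^2]$ and $t'\leq t$ we have $0\leq R(h,t)-R(h,t')\leq C(t-t')^{1/d}$.
\item[(b)] For $h\in[0,\theta^2]$ we have $-1\leq\partial_hR(h,t)\leq-c\varphi^2$.
\item[(c)] Consider heights $h$ outside the slab, at distance $u(h)$ from it. Then $\partial_rF(h,r)\geq c\varphi^{d-1}$ for $r\geq\varphi/4$. The heights with $R(h,t)\geq u(h)+\varphi/2$ form at most two intervals, and on these $|\partial_hR(h,t)|\geq c\varphi^{d+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\varphi-h\leq r'\leq r$, the shell between the radii $r'$ and $r$ contains a ball of diameter $r-r'$ above the slab. This gives (a).

Let $\alpha_r(u)$ be the $(d-1)$-volume of the section of a ball of radius $r$ at distance $u$ from its center. It is a constant multiple of $(r^2-u^2)_+^{(d-1)/2}$. The derivative $\partial_rF$ is the area of the part of the sphere outside $\Sigma$, and
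$$\partial_hF=\alpha_r(|\varphi-h|)-\alpha_r(|3\varphi+h|).$$
Let $u<u'$ be the distances from the center to the two walls. For all heights under consideration $u'^2-u^2\geq8\varphi^2$. Hence $|\partial_hF|\geq c\varphi^2\alpha_r(u)$ for $r\leq b$.

In (b), $\partial_hF$ is positive. The sphere leaves the slab in at most two caps, each smaller than a hemisphere, so $\partial_rF\leq C\alpha_r(u)$. This gives the upper bound on $\partial_hR=-\partial_hF/\partial_rF$. The lower bound holds because $R$ is $1$-Lipschitz in the center.

In (c), a whole hemisphere lies outside the slab, which gives the bound on $\partial_rF$. The sign of $\partial_hF$ shows that $R$ does not increase as the center moves away from the slab. So there is at most one interval on each side. On these intervals $\alpha_R(u)\geq c\varphi^{d-1}$ and $\partial_rF\leq C$.
\end{proof}

\subsection{A Crossing Lemma.}
For a point $a$ with height in $[0,\theta^2]$ and $0<t\leq1$, let
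$$Z(a,t)=\left\{y\notin\Sigma:\ \big|\nu_0(B(y,|y-a|))-t\big|\leq\Delta\right\}\subset B(a,b).$$
These are the positions from which $a$ has rank close to $tK$. We need to know that this set is thin and does not run along the spheres that matter to us. By a \emph{cube} we now mean a cube of the grid $\ell\mathbb Z^d$ that lies outside the slab.

\begin{lemma}\label{cross}
We have $|Z(a,t)|\leq C\Delta\varphi^{1-d}$, and $|Z(a,t)\cap Q|\leq C\Delta\varphi^{1-d}\ell^{d-1}$ for every cube $Q$. Moreover, let $N$ be the $d\ell$-neighborhood of a sphere with center $o$ and radius $\rho\leq b$. If $o$ has horizontal distance at least $\ell^{2/3}$ from $a$, or has height in $[0,\theta^2]$, then
$$|Z(a,t)\cap N|\leq C\ell^{7/6}.$$
\end{lemma}

\begin{proof}
Let $y=a+re$ move along a ray, with $|e|=1$. The boundary of $B(y,r)$ moves outward with speed $1+\langle\mathbf n,e\rangle\geq0$ at the point with normal $\mathbf n$. Once $y$ has left the slab we have $r\geq\varphi/2$. The hemisphere facing away from the slab then lies outside it, and $\langle\mathbf n,e\rangle$ has nonnegative mean on that hemisphere. Thus $\nu_0(B(y,r))$ grows at rate at least $c\varphi^{d-1}$. Each ray meets $Z(a,t)$ in length at most $C\Delta\varphi^{1-d}$, and polar coordinates give the first two bounds.

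For the last bound, choose horizontal coordinates so that $a$ lies on the vertical axis and $o-a=De_1+\beta e_d$ with $D\geq0$. Let $y\in Z(a,t)$. By Lemma \ref{slab}(c),
$$\big||y-a|-R(y_d,t)\big|\leq C\Delta\varphi^{1-d}\leq\ell.$$
Since $|y-a|\geq u(y_d)+\varphi-\theta^2$, the height $y_d$ belongs to one of the two intervals in that lemma. If also $y\in N$, then $|y-o|^2=\rho^2+O(\ell)$. Subtracting the two squared distances gives
$$2Dy_1+2\beta y_d-R(y_d,t)^2=\mathrm{const}+O(\ell).$$

If $D\geq\ell^{2/3}$, then for each $y_d$ this confines $y_1$ to an interval of length $C\ell^{1/3}$. Otherwise $|\beta|\leq\theta^2$, so $2\beta y_d-R(y_d,t)^2$ has derivative at least $c\varphi^{d+2}$ in absolute value. This confines $y_d$ to two intervals of length $C\varphi^{-d-2}\ell^{2/3}\leq\ell^{1/3}$. In both cases $(y_1,y_d)$ lies in a set of area at most $C\ell^{1/3}$.

Because $d\geq3$, the coordinate $y_2$ is still free. A line in direction $e_2$ meets the part of $N$ where $|y_2|\geq\ell^{1/6}$ in length at most $C\ell^{5/6}$, so this part contributes at most $C\ell^{7/6}$. Each hyperplane on which $y_2$ is constant meets $N$ in $(d-1)$-volume at most $C\ell$. So the remaining part of $N$ has volume at most $C\ell^{7/6}$ as well.
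\end{proof}

\subsection{Outline of the Proof}
Lists of size at most $2/\varphi$ have total probability at least $1/2$. One of them, $S^*$, satisfies
\begin{equation}\label{popular}
\pi(S^*)\geq\tfrac12(K+1)^{-2/\varphi}.
\end{equation}
All points of $A$ will carry this list. Let $J=S^*\cup\{1\}$ and $t_j=j/K$. There are five steps.
\begin{enumerate}
\item Build a skeleton of massless points, each generation at the right distances from the previous one.
\item Choose the heights so that the skeleton has no unwanted near-coincidences of distances.
\item Give each point mass $\mu$, readjust the positions, and show that the last generation needs no new targets.
\item Remove the background points that could choose a clump, and replace them nearby.
\item Show that a sample from the resulting intensity is a trap, and bound the cost of changing the intensity.
\end{enumerate}

\subsection{Step 1.}
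A \emph{cell} is a pair $v=(p,i)$, where $p\in\theta\mathbb Z^2\cap[-b,b]^2$ is viewed as a point in the span of $e_1,e_2$, and $i\in\{1,2\}$. The cell has a height $h_v\in[0,\theta^2]$, to be chosen in Step 2, and carries the segment
$$I_v=\{p+se_i+h_ve_d:\ |s|\leq\theta\}.$$
We call $s$ the coordinate on $I_v$. Let $e_v^\perp=\pm e_{3-i}$, with the sign fixed so that $\langle p,e_v^\perp\rangle\leq0$. For $j\in J$ let $D_j$ be a multiple of $\theta$ nearest to $R(0,t_j)$. Then $\varphi-\theta\leq D_j\leq b$, so
$$v\cdot j=(p+D_je_v^\perp,\ 3-i)$$
is again a cell. Its segment is perpendicular to $I_v$.

Let $x\in I_v$ have coordinate $s$, and let $|\rho-R(0,t_j)|\leq\theta/4$. The point
\begin{equation}\label{target}
p+\sqrt{\rho^2-s^2-(h_v-h_{v\cdot j})^2}\;e_v^\perp+h_{v\cdot j}\,e_d
\end{equation}
is at distance $\rho$ from $x$. It lies on $I_{v\cdot j}$, because the square root differs from $\rho$ by at most $C\theta^2/\varphi\leq\theta/4$. Denote its coordinate by $G_{v,j}(s,\rho)$. With $\kappa=4\theta/\varphi$,
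\begin{equation}\label{deriv}
|\partial_sG_{v,j}|\leq\kappa,\qquad|\partial_\rho G_{v,j}|\leq2,
\end{equation}
and the derivatives in the two heights are at most $\kappa$ in absolute value.

Let $q=\lceil6/\eta\rceil+1$. A \emph{word} of length $m$, where $0\leq m\leq q$, is a sequence $w=(v;j_1,\dots,j_m)$ with $v$ a cell and $j_1,\dots,j_m\in J$. Its cell is $[w]=(\cdots(v\cdot j_1)\cdots)\cdot j_m$. For $m<q$ we write $wj$ for the word obtained by appending $j$, and call it a \emph{child} of $w$. The number of words is at most
$$C\theta^{-2}(3/\varphi)^q\leq CK^{8\eta+2\eta^2}\leq M.$$
The \emph{skeleton} consists of the points $x_w^0\in I_{[w]}$ whose coordinates are $s_w^0=0$ for words of length $0$ and
$$s^0_{wj}=G_{[w],j}\big(s^0_w,\,R(h_{[w]},t_j)\big).$$

\subsection{Step 2.}
Say that a word is \emph{ahead} of the cell $v$ if it is a child of a word whose cell is $v$. The spheres around a point of $I_v$ have to pass through such words. We arrange that they stay clear of all the others. Put $\delta=K^{-22\eta}$.

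\begin{lemma}\label{generic}
The heights can be chosen so that
$$\big||x_w^0-x_z^0|-R(h_{[w]},t_j)\big|\geq\delta$$
for every word $wj$ and every word $z$ that is not ahead of $[w]$.
\end{lemma}

\begin{proof}
Choose the heights independently and uniformly in $[0,\theta^2]$. Fix $wj$ and $z$, let $v=[w]$, and vary $h_v$ with the other heights fixed. For a word $w'$, let $\lambda_{w'}$ be the Lipschitz constant of $s^0_{w'}$ as a function of $h_v$. It vanishes for words of length $0$. By \eqref{deriv} and Lemma \ref{slab}(b),
$$\lambda_{w'j'}\leq\kappa\lambda_{w'}+\kappa+2\cdot\mathbf 1\{[w']=v\}.$$
So all these constants are at most $3$, and they are at most $4\kappa$ for words that are not ahead of $v$. The latter applies to $z$. It also applies to $w$, since a word and its child lie on perpendicular segments.

If the horizontal distance between $x_w^0$ and $x_z^0$ is less than $\varphi/4$ for some value of $h_v$, then their distance is less than $\varphi/2$ for all values, and the claimed inequality holds. Otherwise $|x_w^0-x_z^0|$ has Lipschitz constant at most $8\kappa+4\theta^2/\varphi=o(\varphi^2)$. By Lemma \ref{slab}(b), the function $|x_w^0-x_z^0|-R(h_v,t_j)$ then increases at rate at least $c\varphi^2$. It lies in $(-\delta,\delta)$ with probability at most $C\delta/(\varphi^2\theta^2)$.

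There are at most $M^2$ pairs $(wj,z)$, and $M^2\delta/(\varphi^2\theta^2)=K^{-2\eta+2\eta^2}\to0$.
\end{proof}

\subsection{Step 3.}
Fix these heights.

\begin{lemma}[Closing Lemma]\label{closing}
There are points $x_w\in I_{[w]}$ with the following properties, where $\nu=\nu_0+\mu\sum_w\delta_{x_w}$ and $\rho_{wj}=|x_{wj}-x_w|$.
\begin{enumerate}
\item[(a)] For every word $wj$ we have $\varphi-h_{[w]}\leq\rho_{wj}\leq b-1$ and $\nu(\overline B(x_w,\rho_{wj}))\geq t_j+\mu/2$.
\item[(b)] If $\rho_{wj}>\varphi-h_{[w]}$, then $\nu(B(x_w,\rho_{wj}))\leq t_j-\mu/2$.
\item[(c)] Every $x_w$ is within $\xi$ of a point $x_{w'}$ with $w'$ of length less than $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A fixed point.} Keep $s_w=0$ for words of length $0$, and let the other coordinates $s_w$ range over $[-\theta,\theta]$. They determine points $x_w$ and a measure $\nu$. For a word $wj$ with $v=[w]$, define
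$$r_{wj}=\min\left\{r\geq\varphi-h_v:\ (\nu-\mu\delta_{x_{wj}})(\overline B(x_w,r))\geq t_j-\mu/2\right\}.$$
The $\nu_0$-mass of the ball does not depend on $s_w$. Hence, if all distances between the points change by at most $\tau$, then so does $r_{wj}$. In particular $r_{wj}$ is continuous in the coordinates.

The point masses total at most $M\mu$, so $R(h_v,t_j-\Delta)\leq r_{wj}\leq R(h_v,t_j)$. Since $1/(3d)=100\eta$, Lemma \ref{slab}(a) gives
\begin{equation}\label{local}
|r_{wj}-R(h_v,t_j)|\leq C\Delta^{1/d}\leq\varepsilon:=K^{-90\eta}.
\end{equation}
Replacing every $s_{wj}$ by $G_{v,j}(s_w,r_{wj})$ is therefore a well-defined continuous map of a product of compact intervals to itself. By Brouwer's theorem it has a fixed point, which we use from now on.

At the fixed point $r_{wj}=\rho_{wj}$, so the omitted mass lies exactly on the sphere. This proves (a) and (b). It also shows that
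\begin{equation}\label{quantile}
\rho_{wj}=\min\left\{r\geq\varphi-h_v:\ \nu(\overline B(x_w,r))\geq t_j\right\}.
\end{equation}
By \eqref{deriv}, \eqref{local} and induction on the length, $|x_w-x_w^0|\leq3\varepsilon$ for all $w$.

\emph{Contraction.} Let $w,w'$ have length less than $q$ and the same cell $v$, and put $\sigma=|s_w-s_{w'}|$. We claim that
\begin{equation}\label{lip}
|\rho_{wj}-\rho_{w'j}|\leq\kappa\sigma.
\end{equation}
For $\sigma\geq\delta/4$ this follows from \eqref{local}. Suppose that $\sigma<\delta/4$, and let $x_z\in\overline B(x_w,\rho_{wj})$.

If $z$ is not ahead of $v$, then Lemma \ref{generic} and \eqref{local} show that $|x_z-x_w|\leq\rho_{wj}-\delta+7\varepsilon$. Hence $|x_z-x_{w'}|\leq\rho_{wj}$. If $z$ is ahead of $v$, then $x_z$ has the form \eqref{target}. Its distance to the point of $I_v$ with coordinate $s$ is $\sqrt{s^2+L^2}$ for some $L\geq\varphi/2$, which is $\kappa$-Lipschitz in $s$.

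In both cases $x_z\in\overline B(x_{w'},\rho_{wj}+\kappa\sigma)$. Since $x_w$ and $x_{w'}$ have the same height, this ball has at least the $\nu$-mass of $\overline B(x_w,\rho_{wj})$. By \eqref{quantile}, $\rho_{w'j}\leq\rho_{wj}+\kappa\sigma$, and \eqref{lip} follows by symmetry. Together with \eqref{deriv} it gives
$$|s_{wj}-s_{w'j}|\leq3\kappa\,|s_w-s_{w'}|.$$

Now let $w=(v;j_1,\dots,j_q)$ and $w'=(v\cdot j_1;j_2,\dots,j_q)$. They arise from two words with the same cell by appending the same $q-1$ letters. As $3\kappa\leq K^{-\eta/2}$, we obtain $|x_w-x_{w'}|\leq2\theta(3\kappa)^{q-1}\leq\xi$. This proves (c).
\end{proof}

\subsection{Step 4.}
We call the points $x_w$ \emph{atoms}. A background point with list $S$ will be forbidden to lie in
$$Z_S=\bigcup_w\bigcup_{j\in S}Z(x_w,t_j).$$
Simply deleting such points could shift ranks by much more than $\mu K$. We therefore put the deleted mass back within the same cube.

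Let $\omega(y)=\pi\{S:y\in Z_S\}$, and let $\omega_Q$ be the mean of $\omega$ on a cube $Q$. With $\pi_j=\pi\{S:j\in S\}$ we have
$$\omega\leq\sum_w\sum_{j=1}^K\pi_j\mathbf 1_{Z(x_w,t_j)},\qquad\sum_{j=1}^K\pi_j\leq1/\varphi.$$
Lemma \ref{cross} therefore gives
\begin{equation}\label{thin}
\int\omega\leq CM\Delta\varphi^{-d}\leq\ell\qquad\mbox{and}\qquad\omega_Q\leq CM\Delta\varphi^{-d}/\ell\leq\tfrac12.
\end{equation}
Every cube with $\omega_Q>0$ lies inside $\Omega$. Let $T$ be the set of points of $\Omega$ at horizontal distance less than $\ell^{2/3}$ from some atom. Since $d\geq3$, we have $|T|\leq CM\ell^{4/3}$. Define a density on marked points of $\Omega$ by
$$f(y,S)=\frac{\mathbf 1\{y\notin Z_S\}}{1-\omega_Q}\quad\mbox{for }y\in Q\setminus T,\qquad f(y,S)=0\quad\mbox{for }y\in\Sigma\cup T.$$
Let $\nu_1$ be the measure on $\Omega$ with density $\sum_S\pi(S)f(y,S)\leq2$.

We claim that for every ball $B\subset\Omega$ of radius at most $b$, centered at an atom or at a point outside $T$,
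\begin{equation}\label{disc}
|\nu_1(B)-\nu_0(B)|\leq\mu/10.
\end{equation}
The deletion of $T$ changes masses by at most $2|T|$. Without it the density on $Q$ is $(1-\omega)/(1-\omega_Q)$. This has mean $1$ on $Q$ and differs from $1$ by at most $2(\omega+\omega_Q)$. Only cubes that meet $\partial B$ contribute an error, and they lie in the $d\ell$-neighborhood $N$ of $\partial B$. By Lemma \ref{cross}, the left side of \eqref{disc} is at most
$$4\int_N\omega+2|T|\leq CM\varphi^{-1}\ell^{7/6}\leq C\mu K^{33\eta-1/18}=o(\mu).$$

\subsection{Step 5.}
Let $\mathbb P$ be the law of the process in the Proposition. Let $\mathbb Q$ be the law of the union of the following independent Poisson processes:
\begin{enumerate}
\item a \emph{background} with intensity $Kf(y,S)\,dy\,\pi(dS)$;
\item for each word $w$, a \emph{clump} with $\mu K$ points on average, uniform in $B(x_w,\xi)$ and marked $S^*$.
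\end{enumerate}
Let $A$ be the union of the clumps, and write $K\tilde\nu$ for the total spatial intensity. We show that the configuration is a trap with $\mathbb Q$-probability $1-o(1)$.

The Vapnik--Chervonenkis inequality \cite{vc}, in the form of \cite[Theorem 12.5]{dgl}, gives the following for $m$ independent samples from any distribution on $\mathbb R^d$. Except with probability $8(m+1)^{d+1}e^{-mu^2/32}$, the empirical and true measures of every open ball differ by at most $u$. The total number of points is Poisson with mean of order $K$. Conditioning on it and taking $u=K^{-9/20}$, we find that with probability $1-o(1)$,
\begin{equation}\label{count}
\big|\#\{\mbox{points in }B\}/K-\tilde\nu(B)\big|\leq K^{-2/5}=o(\mu)\qquad\mbox{for all open balls }B.
\end{equation}
The expected number of background points within $10\xi$ of one of the spheres $\partial B(x_w,\rho_{wj})$ is at most $CKM\xi=o(1)$. We may thus assume that there are none, that \eqref{count} holds, and that $A\neq\emptyset$. A ball of radius $b-1$ in $\Omega$ has $\tilde\nu$-mass at least $4-C\varphi-\int\omega-|T|\geq3$. This gives (T1), and it remains to check (T2).

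\smallskip
\emph{No edge leaves $A$.} Let $x\in A$ and $j\in S^*$, and let $y$ be a background point. By Lemma \ref{closing}(c), $|x-x_w|\leq2\xi$ for a word $w$ of length less than $q$. Write $\rho=\rho_{wj}$ and $B=B(x,|x-y|)$.

If $|y-x_w|>\rho+10\xi$, then $B$ contains $B(x_w,\rho+6\xi)$. It therefore contains every clump whose atom lies in $\overline B(x_w,\rho)$. Lemma \ref{closing}(a) and \eqref{disc} give $\tilde\nu(B)\geq t_j+2\mu/5$.

Otherwise $|y-x_w|<\rho-10\xi$. Since $y\notin\Sigma$, this forces $\rho>\varphi-h_{[w]}$. Now $B\subset B(x_w,\rho-6\xi)$, so $B$ meets only clumps whose atoms lie in $B(x_w,\rho)$. Lemma \ref{closing}(b) and \eqref{disc} give $\tilde\nu(B)\leq t_j-2\mu/5$.

In both cases \eqref{count} shows that the rank of $y$ as seen from $x$ is not $j$.

\smallskip
\emph{No edge enters $A$.} Let $y$ be a background point with list $S$, and let $x$ belong to the clump at $x_w$. By (T1) we may assume that $|y-x|<b-1$. Since $y\notin T$, we can apply \eqref{disc} to $B(y,|y-x|)$. Together with \eqref{count}, it shows that the rank $j$ of $x$ as seen from $y$ satisfies
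$$\big|j/K-\nu_0(B(y,|y-x_w|))\big|\leq M\mu+\mu/10+C\xi+o(\mu)\leq\Delta.$$
If $j\in S$, this would put $y$ in $Z_S$, where $f(\cdot,S)$ vanishes. So $j\notin S$, and (T2) holds.

\smallskip
\emph{The cost.} Let $g(y,S)$ be the ratio of the intensities of $\mathbb Q$ and $\mathbb P$. The relative entropy of the two Poisson laws is
$$H(\mathbb Q\,|\,\mathbb P)=K\sum_S\pi(S)\int_\Omega(g\log g-g+1)\,dy.$$
Outside the slab $g=f$. The integrand there is $1$ where $f=0$ and at most $2\omega_Q$ elsewhere. By \eqref{thin}, this region contributes at most $K(3\ell+|T|)\leq C\ell K$.

Inside the slab the integrand is at most $1+g\log g$. The clumps have total mass at most $M\mu$, and $g\leq C\xi^{-d}/\pi(S^*)$ on them. By \eqref{popular}, the slab contributes at most
$$C\varphi K+CKM\mu\,\varphi^{-1}\log K\leq C\varphi K.$$
Hence $H(\mathbb Q\,|\,\mathbb P)\leq C\varphi K$.

Every event $E$ satisfies $H(\mathbb Q\,|\,\mathbb P)\geq\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. Let $E$ be the event that the configuration is a trap, so that $\mathbb Q(E)\geq1/2$. We conclude that
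$$\mathbb P(E)\geq\exp(-C\varphi K)=\exp(-CK^{1-\eta^2}).$$
This proves the Proposition and Theorem 2. \qed

\section{The plane and the exponent}

The proof uses two directions for the right angles and a third for the slab. In the plane, a thin empty strip leaves no room for the turns, and the argument does not apply.
\begin{quote}
\textbf{Question.} Does Theorem 2 hold for $d=2$?
\end{quote}
For $d\geq3$ there is a wide gap between $c_d$ and $1/2$. Our clumps are large enough to absorb the random fluctuations of the ranks, and we expect that a sharp bound would require control of individual ranks.
\begin{quote}
\textbf{Question.} Is there $\varepsilon>0$ and a rank rule with $K=O(\log n)$ that gives a connected graph with high probability using $(\log n)^{1/2-\varepsilon}$ edges per point?
\end{quote}

\end{document}
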